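# A sharp square-root law for V-geometrically ergodic Markov chains and the generalization bounds of ERM

Claude

*Autonomous unpublished manuscript*

**Abstract** A Markov chain is V-geometrically ergodic with rate $\rho$ if its total variation distance from equilibrium after $n$ steps is at most $\gamma\rho^nV(z)$, with $V$ integrable. Zou, Xu and Chang proved generalization bounds for Empirical Risk Minimization (ERM) under this condition and asked for better ones under V-uniform ergodicity. We show that what the condition guarantees is governed by $\sqrt\rho$. For every $r\in(\sqrt\rho,1)$, the chain is W-uniformly ergodic with rate $r$ for some weight $W$, and bounded losses satisfy a Bernstein-type inequality whose linear term has coefficient $1/\ln(1/r)$. The other constants depend only on $r$ and the parameters of the condition. For every $r<\sqrt\rho$, an explicit chain violates both conclusions and the resulting ERM bound. If $V$ has a finite moment of order $a>0$, the threshold is $\rho^{a/(1+a)}$. Without a moment assumption, no fixed rate $r<1$ is guaranteed. The behaviour exactly at the threshold is left open.

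## 1 Introduction

A generalization bound for Markov chain samples converts a rate of convergence of the chain into a deviation inequality. It is natural to ask how much of the rate survives.

Zou, Xu and Chang [15] studied ERM for chains that are V-geometrically ergodic in the sense of Vidyasagar [14]. For a loss bounded by $M$ and $\pi(V)<B$, they bounded the probability of an $\varepsilon$-deviation of the empirical risk of $m$ samples by

$$2(1+\gamma Be^{-2})\exp\{-m^{(\beta)}\varepsilon^2/(2M^2)\},\qquad m^{(\beta)}\approx\sqrt{m\ln(1/\rho)/8}.$$

The exponent depends on the chain only through $\rho$. They proposed seeking better bounds for V-uniformly ergodic chains, for which convergence holds in a weighted norm.

Exponents of order $m$ are available, but in terms of other quantities. Adamczak [1] used regeneration times. Dedecker and Gouëzel [4] proved subgaussian concentration for every geometrically ergodic chain, with a constant depending on the chain. Havet et al. [6] made this constant explicit, given an exponential moment of a return time in addition to the total variation rate. Jiang et al. [7] used an $L^2$ spectral gap, which a geometrically ergodic chain need not have [8]. The inequality of Merlevède et al. [9] needs only a mixing rate, but loses logarithmic factors.

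It is also classical that geometric convergence in total variation implies geometric return times, and convergence in a weighted norm at *some* rate [5, 8, 10, 11, 12]. Quantitative results such as those of Baxendale [2] go in the other direction, from drift conditions to convergence. For reversible chains the total variation rate passes without loss to $L^2$ [12, 13]. We know of no earlier result that determines the loss for general chains. The following example shows that there is one.

**Example 1** Mark each integer independently with probability $1-\lambda$. At time $t$, inspect the sites $t,t+1,t-1,t+2,t-2,\dots$ in this order, and let $X_t$ be the number of unmarked sites seen before the first mark. Thus $X_t$ encodes the position of the nearest mark. By Lemma 3 below, this is a Markov chain with stationary law $\pi(x)=(1-\lambda)\lambda^x$, and

$$\|P^n(x,\cdot)-\pi\|_{TV}\le\min\{1,\lambda^{2n-x-1}\}.$$

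Hence it is V-geometrically ergodic with every rate $\rho>\lambda^2$. Yet it stays in the arbitrarily rare set $\{x\ge k\}$ for $m$ steps with probability $\lambda^{m+k-1}$. The chain forgets its starting point at rate $\lambda^2$, but leaves rare sets only at rate $\lambda$.

We prove that this loss of a square root is the worst possible. We also find the exact loss under every moment condition on $V$.

Section 2 gives the definitions, Section 3 the results and Section 4 the proofs. Section 5 lists what remains open.

## 2 Preliminaries

Let $P$ be a Markov kernel on a measurable space $\mathcal Z$, with invariant probability $\pi$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and

$$\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|,\qquad \|\mu-\nu\|_W=\int W\,d|\mu-\nu|.$$

**Definition 1** Let $a>0$, $\gamma,B\ge1$ and $0<\rho<1$. The chain belongs to the class $\mathcal G_a(\gamma,B,\rho)$ if there is a measurable $V:\mathcal Z\to[1,\infty)$ with $\pi(V^a)\le B$ such that

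$$\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma\rho^nV(z),\qquad z\in\mathcal Z,\ n\ge1.\tag{1}$$

We put

$$\rho_a=\rho^{a/(1+a)}.$$

**Remark 1** The case $a=1$ is V-geometric ergodicity as used in [14, 15], and $\rho_1=\sqrt\rho$. Uniform ergodicity corresponds to $a=\infty$. Geometric ergodicity with no moment condition corresponds to $a=0$.

**Definition 2** ([10]) Let $W:\mathcal Z\to[1,\infty)$ be measurable with $\pi(W)<\infty$. The chain is *W-uniformly ergodic with rate $r$* if, for some $\Gamma<\infty$,

$$\|P^n(z,\cdot)-\pi\|_W\le\Gamma r^nW(z),\qquad z\in\mathcal Z,\ n\ge1.\tag{2}$$

This is what is usually called V-uniform ergodicity. We change the letter because the weight need not be the function in (1).

The chain is $z_0,z_1,\dots$, and the sample is $\mathbf z=(z_1,\dots,z_m)$. We take $z_0\sim\pi$, except that $\mathrm{Prob}_z$ and $E_z$ refer to the start $z_0=z$. For a hypothesis space $\mathcal H$ and a measurable loss $\ell$, let

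$$\mathcal E(f)=\int\ell(f,z)\,\pi(dz),\qquad\mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i).$$

Let $f_{\mathcal H}$ and $f_{\mathbf z}$ be minimizers of $\mathcal E$ and $\mathcal E_m$ over $\mathcal H$. We make two assumptions.

(i) For every $\delta>0$, the least number $\mathcal N(\mathcal H,\delta)$ of sup-norm balls of radius $\delta$ with centres in $\mathcal H$ that cover $\mathcal H$ is finite. This holds for the subsets of Hölder balls considered in [15].

(ii) $0\le\ell\le M$ and $|\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty$.

Finally, put

$$\sigma(f)=\|\ell(f,\cdot)-\mathcal E(f)\|_{1+1/a},\qquad\sigma_{\mathcal H}=\sup_{f\in\mathcal H}\sigma(f).$$

For $a=1$, $\sigma(f)$ is the standard deviation of the loss.

## 3 Main results

We first state what holds above the threshold $\rho_a$, and then show that all of it fails below.

**Theorem 1** *Let $\rho_a<r<1$. There is $K=K(a,\gamma,B,\rho,r)$ such that, for every chain in $\mathcal G_a(\gamma,B,\rho)$ and all $f\in\mathcal H$, $m\ge1$ and $u>0$,*

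$$\mathrm{Prob}\left\{|\mathcal E(f)-\mathcal E_m(f)|>K\sqrt{\frac{M\sigma(f)\,u}{m}}+\frac{Mu}{m\ln(1/r)}\right\}\le2e^{-u}.\tag{3}$$

*Under $\mathrm{Prob}_z$ the same holds with the right side multiplied by $KV(z)^{a/(1+a)}$.*

**Proposition 1** *In the setting of Theorem 1, let $\delta>0$, $0<\eta<1$ and $u=\ln(2\mathcal N(\mathcal H,\delta)/\eta)$. With probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le4L\delta+2K\sqrt{\frac{M\sigma_{\mathcal H}\,u}{m}}+\frac{2Mu}{m\ln(1/r)}.\tag{4}$$

**Remark 2** (i) If $\ln\mathcal N(\mathcal H,\delta)=O(\delta^{-\nu})$, then (4) gives the learning rate $m^{-1/(2+\nu)}$, against $m^{-1/(4+2\nu)}$ in [15]. For a fixed chain, this order also follows from [4]. The point of (3) and (4) is the coefficient of the last term, which does not involve $\gamma$ or $B$.

(ii) One cannot get past $\sqrt m$ while confining $\gamma B$ to a linear prefactor, as in [15]. Suppose that

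$$\mathrm{Prob}\{|\mathcal E(f)-\mathcal E_m(f)|\ge M/2\}\le C(1+\gamma B)e^{-n(m,\rho)}$$

held throughout every class $\mathcal G_1(\gamma,B,\rho)$, with $C$ absolute. Take the marks of Example 1 with $\lambda^k=1/2$, and let the state record the last $k$ sites. Then (1) holds with $V=1$ and $\gamma=\rho^{-k}$. The indicator that the state contains no mark has mean $1/2$. Its empirical mean is $1$ with probability at least $2^{-1-m/k}$. Hence

$$n(m,\rho)\le\ln(4C)+k\ln(1/\rho)+(m/k)\ln2,$$

which is $O(\sqrt m)$ for $k=\lceil\sqrt m\rceil$.

**Theorem 2** *Let $\rho_a<r<1$. There is $\Gamma=\Gamma(a,\gamma,B,\rho,r)$ such that every chain in $\mathcal G_a(\gamma,B,\rho)$ satisfies (2) for some $W$ with $1\le W\le\Gamma V^{a/(1+a)}$.*

**Remark 3** The V-uniformly ergodic chains of the problem posed in [15] thus include all V-geometrically ergodic chains, with controlled constants. Passing to them cannot improve the worst-case order in $m$ of a learning rate.

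The next two theorems are the lower bounds.

**Theorem 3** *Let $a>0$, $0<\rho<1$ and $0<r<\rho_a$. There is an irreducible aperiodic chain on $\{0,1,2,\dots\}$ that belongs to $\mathcal G_a(1,B,\rho)$ for some finite $B$ and has the following properties.*

*(i) It is not W-uniformly ergodic with rate $r$ for any $W$.*

*(ii) For every $K<\infty$ there is a labelling of its states by $\{0,1\}$ for which both (3) and (4) fail, for suitable $m,u,\delta,\eta$. Here $\mathcal H$ consists of the two constants $0$ and $1$, and the loss is the absolute loss.*

**Theorem 4** *For every $\lambda\in(0,1)$ there is an irreducible aperiodic chain on $\{0,1,2,\dots\}$ with*

$$\|P^n(x,\cdot)-\pi\|_{TV}\le\lambda^{(n-x)^2},\qquad n\ge x,$$

*that has properties (i) and (ii) of Theorem 3 for every $r<\lambda$, whichever $a>0$ is used to define $\sigma$.*

**Remark 4** (i) Under the assumption of [15], the infimum of the coefficients of $Mu/m$ that are admissible for all $\gamma$ and $B$ is therefore $2/\ln(1/\rho)$ in (3), and $4/\ln(1/\rho)$ in (4). Allowing $K$ to depend on the chain does not help. The proof shows that it also does not help to replace $\sigma$ by a function of $\sigma$ that tends to zero with it.

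(ii) The chain of Theorem 4 satisfies (1) for every $\rho\in(0,1)$, with a finite $V$ depending on $\rho$. So the moment condition in Definition 1 cannot be dropped.

(iii) The slow escape from rare sets requires non-reversibility. For a reversible chain satisfying (1), $P$ has norm at most $\rho$ on the mean-zero functions in $L^2(\pi)$ [12, 13]. Such a chain stays in a set $D$ for $m$ steps with probability at most $(\rho+\pi(D))^{m-1}$.

The results also compare two intrinsic rates of a chain. Let $\beta(n)=\int\|P^n(z,\cdot)-\pi\|_{TV}\,\pi(dz)$ be the $\beta$-mixing coefficient, and put $\rho_*=\limsup_n\beta(n)^{1/n}$. Let $r_*$ be the infimum of the rates in Definition 2 over all $W$.

**Corollary 1** *For every irreducible chain on a countable space with $\rho_*<1$,*

$$\rho_*\le r_*\le\sqrt{\rho_*}.$$

*The chain of Example 1 has $\rho_*=\lambda^2$ and $r_*=\lambda$.*

## 4 Proofs of main results

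We begin with three lemmas. In the first two, and in the proof of Theorem 1, the chain belongs to $\mathcal G_a(\gamma,B,\rho)$ and $\rho_a<r<1$. Fix $\theta$ with $\rho_a<\rho^\theta<r$, and put

$$p_0=\frac1{1-\theta},\qquad p=1+a,\qquad q=\frac a\theta.$$

Since $0<\theta<a/(1+a)$, we have $1<p_0<p<q$. Also $\|V^\theta\|_q\le B^{1/q}$. Constants $C,C_1,C_2,\dots$ depend only on $(a,\gamma,B,\rho,r)$.

The main difficulty is that (1) controls only bounded functions. The first lemma deals with this by truncating at a level that grows with the number of steps. Truncation along a sequence of levels is familiar from De Giorgi's method.

**Lemma 1** *Let $A\ge1$, and let $h_0,\dots,h_j$ be bounded nonnegative measurable functions with*

$$h_0\le1,\qquad h_i\le r^{-1}Ph_{i-1}\quad(1\le i\le j).\tag{5}$$

*If $\|h_i\|_p\le A$ for all $i\le j$, then $Ph_j\le C_1AV^\theta$ everywhere.*

*Proof* Fix $z$, and define the numbers

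$$c=AV(z)^{-(1-\theta)},\qquad c_n=c\,\rho^{-(1-\theta)n}.$$

For $1\le i\le j$ and $n\geq0$, condition (5) gives

$$(h_i-c_n)_+\le r^{-1}\mathbf 1_{\{h_i>c_n\}}Ph_{i-1}\le r^{-1}c_{n+1}\mathbf 1_{\{h_i>c_n\}}+r^{-1}P(h_{i-1}-c_{n+1})_+ .$$

Start from $h_j\le c_0+(h_j-c_0)_+$, iterate this inequality, and apply $P$. With $S_n=\{h_{j-n}>c_n\}$ we obtain

$$Ph_j(z)\le c+r^{-j}\mathbf 1_{\{c_j<1\}}+\sum_{n=0}^{j-1}r^{-n-1}c_{n+1}P^{n+1}(z,S_n).\tag{6}$$

The first term is at most $A$. If $c_j<1$, then $\rho^{-j}\le V(z)$, because $A\ge1$. Since $r^{-j}\le\rho^{-\theta j}$, the second term is at most $V(z)^\theta$.

For the sum, use $r^{-n-1}c_{n+1}\le\rho^{-1}r^{-n}c_n$ and

$$P^{n+1}(z,S_n)\le\gamma\rho^nV(z)+\pi(S_n).$$

The part coming from $\gamma\rho^nV(z)$ is controlled by

$$\sum_{n\ge0}r^{-n}c_n\,\gamma\rho^nV(z)=\gamma cV(z)\sum_{n\ge0}(\rho^\theta/r)^n\le CAV(z)^\theta .$$

For the other part, note that $r^{-n}c_n\le c\rho^{-n}=c^{1-p_0}c_n^{p_0}$. Markov's inequality gives $\pi(S_n)\le\min\{1,(A/c_n)^p\}$. Therefore

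$$\sum_{n<j}r^{-n}c_n\,\pi(S_n)\le c^{1-p_0}\sum_{n\ge0}c_n^{p_0}\min\{1,(A/c_n)^p\}\le Cc^{1-p_0}A^{p_0}=CAV(z)^\theta .$$

In the second inequality we split the sum according to whether $c_n\le A$. Since $0<p_0<p$, both pieces are geometric sums with largest term at most $A^{p_0}$. Substituting these bounds into (6) proves the lemma. ∎

**Lemma 2** *There are numbers $b_n$ with $\sum_{n\ge1}b_n\le C$ such that $\|P^nw-\pi(w)\|_p\le b_n\|w\|_q$ for all $w\in L^q(\pi)$ and $n\ge1$.*

*Proof* The map $w\mapsto P^nw-\pi(w)$ has norm at most $2$ from $L^p$ to $L^p$. By (1) and $a<p$, its norm from $L^\infty$ to $L^p$ is at most

$$2\|\min\{1,\gamma\rho^nV\}\|_p\le2\big((\gamma\rho^n)^aB\big)^{1/p}.$$

By the Riesz–Thorin theorem we may take $b_n=2\big((\gamma\rho^n)^aB\big)^{1/p-1/q}$. ∎

The third lemma constructs the examples. Let $\alpha_0=0$ and $\alpha_x-\alpha_{x-1}\in\{0,1\}$ for $x\ge1$. Put

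$$I_x=\{-\alpha_x,\dots,x-\alpha_x\}.$$

Then $I_x$ has $x+1$ sites, and it arises from $I_{x-1}$ by adding one endpoint. Mark each integer independently with probability $1-\lambda$, where $0<\lambda<1$, and set

$$X_t=\min\{x\ge0:\ t+I_x\text{ contains a mark}\},\qquad t\in\mathbb Z.$$

Example 1 is the case $\alpha_x=\lfloor x/2\rfloor$.

**Lemma 3** *Suppose that $\alpha_x\to\infty$ and $x-\alpha_x\to\infty$. Then $(X_t)$ is a stationary, irreducible, aperiodic Markov chain with $\pi(x)=(1-\lambda)\lambda^x$. It satisfies*

$$\|P^n(x,\cdot)-\pi\|_{TV}\le\pi\{y:\ \alpha_y\ge n-(x-\alpha_x)\},\tag{7}$$

$$\mathrm{Prob}\{X_1\ge k,\dots,X_j\ge k\}=\lambda^{j+k-1}\qquad(j,k\ge1).\tag{8}$$

*If it is W-uniformly ergodic with rate $r$, then $r\ge\lambda$.*

*Proof* Stationarity and the formula for $\pi$ are immediate. The event in (8) says that a given interval of $j+k-1$ sites is unmarked, which proves (8).

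*Step 1: the Markov property.* The window $J_t=t+I_{X_t}$ contains a mark. Its interior, obtained by deleting its endpoints, contains none. We claim that both endpoints of $J_t$ are nondecreasing in $t$.

If the right endpoint decreased from $t$ to $t+1$, then $X_{t+1}<X_t$, so the left endpoint would strictly increase. Then $J_{t+1}$ would lie in the interior of $J_t$, which is impossible. If the left endpoint decreased, then $X_{t+1}>X_t$, so the right endpoint would strictly increase. Then $J_t$ would lie in the interior of $J_{t+1}$, which is also impossible.

The event $\{X_0=x\}$ prescribes the configuration on $I_x$ and imposes nothing outside it. On this event, by the claim, $(X_t)_{t<0}$ is a function of the configuration to the left of $I_x$. Likewise $(X_t)_{t>0}$ is a function of the configuration to the right of $I_x$. The past and the future are therefore conditionally independent given $X_0$.

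*Step 2: convergence.* Take an unconditioned configuration and let $Y\sim\pi$ be its state at time $n$. Overwrite the configuration on $I_x$ with the pattern prescribed by $X_0=x$. The new state at time $n$ has law $P^n(x,\cdot)$. It equals $Y$ whenever $n+I_Y$ misses $I_x$, and in particular whenever $n-\alpha_Y>x-\alpha_x$. This proves (7). The right side of (7) tends to zero and $\pi$ is positive, so the chain is irreducible and aperiodic.

*Step 3: weighted norms.* Assume (2). There are infinitely many $y$ with $\alpha_y=\alpha_{y-1}\ge1$. Fix one.

If $X_0=0$, then site $0$ is marked. This site belongs to $\alpha_y+I_{y-1}$, so $P^{\alpha_y}(0,y)=0$. Hence

$$\pi(y)W(y)\le\Gamma r^{\alpha_y}W(0).$$

If $X_0=y$, then site $y-\alpha_y\ge1$ is marked, so $P^{y-\alpha_y}(y,0)=1$. Since $1-\pi(0)=\lambda$,

$$\lambda W(0)\le\Gamma r^{y-\alpha_y}W(y).$$

Multiplying the two inequalities eliminates $W$ and gives $(1-\lambda)\lambda^{y+1}\le\Gamma^2r^y$. Letting $y\to\infty$ yields $r\ge\lambda$. ∎

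**Proof of Theorem 1** There are three steps.

*Step 1: from means to pointwise bounds.* Suppose that bounded nonnegative functions $h_0,\dots,h_j$ satisfy (5), and that $\pi(h_i)\le1$ for all $i\le j$. We show that

$$Ph_i\le C_2V^\theta\qquad(0\le i\le j).\tag{9}$$

Let $A=\max\{1,\|h_0\|_p,\dots,\|h_j\|_p\}$, which is finite. Lemma 1 gives $Ph_i\le C_1AV^\theta$ for all $i\le j$. By (5), it follows that $\|h_i\|_q\le C_3A$, with $C_3\ge1$.

Define $\omega\in(0,1)$ by $1/p=1-\omega+\omega/q$. Hölder's inequality gives

$$\|h_i\|_p\le\|h_i\|_1^{1-\omega}\|h_i\|_q^\omega\le(C_3A)^\omega.$$

Thus $A\le(C_3A)^\omega$, so $A\le C_3^{\omega/(1-\omega)}$. This proves (9).

*Step 2: the exponential moment.* Let $|g|\le1$, $\pi(g)=0$ and $v=\|g\|_{1+1/a}$. Let $|t|\le t_0=\ln(1/r)$. We show that, for a suitable $C_4$,

$$E\,e^{t\sum_{i=1}^mg(z_i)}\le e^{C_4mt^2v},\qquad E_z\,e^{t\sum_{i=1}^mg(z_i)}\le C_2V(z)^\theta e^{C_4mt^2v}.\tag{10}$$

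Put $\kappa=C_4t^2v\geq0$, $h_0=1$ and $h_{i+1}=e^{tg-\kappa}Ph_i$. These functions are bounded and satisfy (5). By the Markov property,

$$E_z\,e^{t\sum_{i=1}^mg(z_i)}=e^{m\kappa}Ph_m(z).$$

In view of (9), it suffices to prove that $\pi(h_i)\le1$ for all $i$. We argue by induction. Assume this for $i\le j$, so that (9) is available.

Let $\phi=e^{tg}-1$. Taylor's formula and $\pi(g^2)\le\pi(|g|)\le v$ give

$$|\phi|\le r^{-1}|t||g|,\qquad0\le\pi(\phi)\le r^{-1}t^2v.$$

Put $w_i=\phi Ph_i$. By (9), $\|w_i\|_q\le C|t|$ for $i\le j$. The recursion $h_{i+1}=e^{-\kappa}(Ph_i+w_i)$ yields

$$Ph_j=e^{-j\kappa}+\sum_{n=1}^je^{-n\kappa}P^nw_{j-n}.$$

Lemma 2 now gives $\|Ph_j-\pi(h_j)\|_p\le C_5|t|$, where $C_5$ does not depend on $j$ or $C_4$. Since $1+1/a$ is the exponent conjugate to $p$,

$$e^\kappa\pi(h_{j+1})=\big(1+\pi(\phi)\big)\pi(h_j)+\pi\big(\phi\,(Ph_j-\pi(h_j))\big)\le1+r^{-1}(1+C_5)t^2v.$$

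Choose $C_4=r^{-1}(1+C_5)$. The right side is then at most $e^\kappa$, which completes the induction and proves (10).

*Step 3: the tail.* Take $g=\pm(\ell(f,\cdot)-\mathcal E(f))/M$, so that $v=\sigma(f)/M$. Let

$$t=\min\Big\{t_0,\sqrt{u/(C_4mv)}\Big\},$$

with $t=t_0$ if $v=0$. By (10) and Markov's inequality, outside an event of probability at most $e^{-u}$,

$$\sum_{i=1}^mg(z_i)\le C_4mtv+\frac ut\le2\sqrt{C_4mvu}+\frac u{t_0}.$$

Multiplying by $M/m$ and combining the two signs proves (3). The second inequality in (10) gives the assertion for $\mathrm{Prob}_z$. We may take $K=\max\{2\sqrt{C_4},C_2\}$. ∎

**Proof of Proposition 1** We use the standard covering argument [3]. Apply (3) to the centres of a minimal $\delta$-cover. By assumption (ii), with probability at least $1-\eta$,

$$\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\le2L\delta+K\sqrt{\frac{M\sigma_{\mathcal H}u}m}+\frac{Mu}{m\ln(1/r)}.$$

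Since $\mathcal E_m(f_{\mathbf z})\le\mathcal E_m(f_{\mathcal H})$, the excess risk is at most twice this supremum. ∎

**Proof of Theorem 2** Fix $\rho_a<r_0<r_1<r_2<r$. The first step supplies a return-time estimate at the right rate. The other two follow the usual route from return times to weighted convergence [10].

*Step 1: return times.* For $R\ge1$ put $D=\{V>R\}$, so that $\pi(D)\le BR^{-a}$. Let $T=\min\{n\ge1:z_n\notin D\}$. Apply (10), with $r_0$ in place of $r$, to $g=\mathbf 1_D-\pi(D)$ and $t=\ln(1/r_0)$. Here $v\le2\pi(D)^{a/(1+a)}$, and Markov's inequality gives

$$\mathrm{Prob}_z\{T>m\}\le CV(z)^{a/(1+a)}\exp\big\{m\big(C_4t^2v-t(1-\pi(D))\big)\big\}.$$

Choose $R$, depending only on the parameters, so large that the exponential is at most $r_1^m$. Summing over $m$, we get

$$E_z\,r_2^{-T}\le CV(z)^{a/(1+a)}\qquad(z\in\mathcal Z).\tag{11}$$

*Step 2: the weight.* Let $T_0=\min\{n\ge0:z_n\notin D\}$ and $W(z)=E_z\,r_2^{-T_0}$. By (11), $1\le W\le CV^{a/(1+a)}$, so $\pi(W)\le CB$.

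For every $z$ we have $PW(z)=r_2E_z\,r_2^{-T}$. This equals $r_2W(z)$ on $D$. Outside $D$ it is bounded by a constant $b$, by (11). Hence

$$PW\le r_2W+b.\tag{12}$$

The strong Markov property at $T_0$, together with (1) and $\rho\le r_2$, gives for $n\geq 0$

$$\|P^n(z,\cdot)-\pi\|_{TV}\le\mathrm{Prob}_z\{T_0>n\}+\gamma R\,E_z\big[\rho^{n-T_0}\mathbf 1_{\{T_0\le n\}}\big]\le\gamma R\,r_2^nW(z).\tag{13}$$

*Step 3: the weighted norm.* Put $\mu_n=P^n(z,\cdot)-\pi$. Since $\mu_{n+1}=\mu_nP$, (12) and (13) imply

$$\|\mu_{n+1}\|_W\le\int PW\,d|\mu_n|\le r_2\|\mu_n\|_W+2b\gamma R\,r_2^nW(z).$$

Therefore

$$\|\mu_n\|_W\le r_2^n\big(W(z)+\pi(W)\big)+2b\gamma R\,n\,r_2^{n-1}W(z).$$

As $r_2<r$, this is at most $\Gamma r^nW(z)$ for a constant $\Gamma$ of the required kind. ∎

**Proof of Theorem 3** Choose $s\in(a/(1+a),1)$ with $\lambda:=\rho^s>r$. Use the chain of Lemma 3 with $\alpha_x=\lfloor sx\rfloor$. For every integer $j$,

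$$\pi\{y:\alpha_y\ge j\}\le\lambda^{j/s}=\rho^j.$$

By (7), inequality (1) holds with $\gamma=1$ and $V(x)=\rho^{-(x-\alpha_x)}$. Moreover,

$$\pi(V^a)\le\rho^{-a}\sum_{x\ge0}\rho^{(s-a(1-s))x}<\infty,$$

because $s>a/(1+a)$. Since $r<\lambda$, Lemma 3 gives (i).

For (ii), fix $K$ and give the state $x$ the label $y=\mathbf 1_{\{x\ge k\}}$. Let $\mathcal H=\{0,1\}$ and $\ell(f,z)=|f-y|$, so that $M=L=1$. To fit the setting of [15] literally, represent $x$ by $2^{-x}\in[0,1]$, and let every unused point of $[0,1]\times\{0,1\}$ jump according to $\pi$.

We have $\mathcal E(0)=\lambda^k$ and $\mathcal E(1)=1-\lambda^k$. The common value $\sigma_k$ of $\sigma(0)$ and $\sigma(1)$ tends to zero as $k\to\infty$. Because $r<\lambda$, we can fix $k$ so large that

$$2K\sqrt{\sigma_k\ln(1/\lambda)}+\frac{\ln(1/\lambda)}{\ln(1/r)}<1-2\lambda^k.\tag{14}$$

By (8), the deviation $\mathcal E_m(0)-\mathcal E(0)$ equals $1-\lambda^k$ with probability $\lambda^{m+k-1}$. Define $u$ by $2e^{-u}=\frac12\lambda^{m+k-1}$. Then $u/m\to\ln(1/\lambda)$ as $m\to\infty$. By (14), the threshold in (3) is less than $1-\lambda^k$ for large $m$. So (3) fails.

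Now let $m=2j-1$. If the first $j$ labels equal $1$, the unique empirical minimizer is $1$, and its excess risk is $1-2\lambda^k$. By (8), those labels all equal $1$ with probability $\lambda^{j+k-1}$. Take $\eta=\frac12\lambda^{j+k-1}$ and $\delta=1/m$. Then $u/m\to\frac12\ln(1/\lambda)$ in Proposition 1. By (14), the right side of (4) is less than $1-2\lambda^k$ for large $j$. So (4) fails. ∎

**Proof of Theorem 4** Take $\alpha_x=\lfloor\sqrt x\rfloor$ in Lemma 3. For $n\ge x$, the right side of (7) is at most

$$\pi\{y:\alpha_y\ge n-x\}=\lambda^{(n-x)^2}.$$

The proofs of (i) and (ii) above used only Lemma 3 and $r<\lambda$, so they apply unchanged. ∎

**Proof of Corollary 1** Integrating (2) gives $\rho_*\le r_*$. If $\rho_*<\rho<1$, the function

$$V(x)=1+\sum_{n\ge1}\rho^{-n}\|P^n(x,\cdot)-\pi\|_{TV}$$

is integrable. It is therefore finite everywhere, since $\pi$ is positive, and it satisfies (1) with $\gamma=1$. Theorem 2 gives $r_*\le\sqrt\rho$, and we let $\rho\downarrow\rho_*$.

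In Example 1, (7) gives $\|P^n(x,\cdot)-\pi\|_{TV}\le\min\{1,\lambda^{2n-x-1}\}$, so $\beta(n)=O(n\lambda^{2n})$. Together with Lemma 3, this yields $\lambda\le r_*\le\sqrt{\rho_*}\le\lambda$. ∎

## 5 Conclusions

We have determined how much of a total variation rate $\rho$ is guaranteed to survive in a weighted norm, in the deviation inequality (3) and in the ERM bound (4). When $\pi(V^a)<\infty$, the threshold in all three is $\rho^{a/(1+a)}$. For the V-geometrically ergodic chains of [15] it is $\sqrt\rho$. One family of chains, built from the nearest mark of a Bernoulli process, gives all the lower bounds.

Two questions remain. We have not decided whether Theorems 1 and 2 hold at $r=\rho_a$ itself. Also, the constant $B$ in our examples for Theorem 3 grows as $r$ approaches $\rho_a$. The threshold is thus the best one valid for all $\gamma$ and $B$, and we have not determined the best one for prescribed values of these constants.

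## References

1. Adamczak, R.: A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electron. J. Probab. **13**, 1000–1034 (2008)
2. Baxendale, P.H.: Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Probab. **15**, 700–738 (2005)
3. Cucker, F., Smale, S.: On the mathematical foundations of learning. Bull. Amer. Math. Soc. **39**, 1–49 (2002)
4. Dedecker, J., Gouëzel, S.: Subgaussian concentration inequalities for geometrically ergodic Markov chains. Electron. Commun. Probab. **20** (2015). arXiv:1412.1794
5. Gallegos-Herrada, M.A., Ledvinka, D., Rosenthal, J.S.: Equivalences of geometric ergodicity of Markov chains. J. Theoret. Probab. **37** (2024)
6. Havet, A., Lerasle, M., Moulines, E., Vernet, E.: A quantitative McDiarmid's inequality for geometrically ergodic Markov chains. Electron. Commun. Probab. **25** (2020). arXiv:1907.02809
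7. Jiang, B., Sun, Q., Fan, J.: Bernstein's inequality for general Markov chains. arXiv:1805.10721 (2018)
8. Kontoyiannis, I., Meyn, S.P.: Geometric ergodicity and the spectral gap of non-reversible Markov chains. Probab. Theory Related Fields **154**, 327–339 (2012)
9. Merlevède, F., Peligrad, M., Rio, E.: Bernstein inequality and moderate deviations under strong mixing conditions. In: High Dimensional Probability V, IMS Collections **5**, 273–292 (2009)
10. Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability, 2nd edn. Cambridge University Press (2009)
11. Nummelin, E., Tuominen, P.: Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. Stochastic Process. Appl. **12**, 187–202 (1982)
12. Roberts, G.O., Rosenthal, J.S.: Geometric ergodicity and hybrid Markov chains. Electron. Commun. Probab. **2**, 13–25 (1997)
13. Roberts, G.O., Tweedie, R.L.: Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. J. Appl. Probab. **38A**, 37–41 (2001)
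14. Vidyasagar, M.: Learning and Generalisation: With Applications to Neural Networks, 2nd edn. Springer (2003)
15. Zou, B., Xu, Z., Chang, X.: Generalization bounds of ERM algorithm with V-geometrically ergodic Markov chains. Adv. Comput. Math. **36**, 99–114 (2012)
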